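\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\cx}{\le_{\rm cx}}
\newcommand{\e}{{\rm e}}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{The Least Variable Thinned Counts\\ in Finite Birth--Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how regular a counting process can be when it is obtained by
state-dependent thinning of the births and deaths of a stationary finite
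birth--death process. We prove that its count over every time interval
dominates, in convex order, that of the stationary Erlang-2 renewal process of
the same rate, and we identify the cases of equality. The same holds for all
stationary finite reversible Markov chains. We then consider non-increasing
birth rates and non-decreasing death rates. For these, discarding a vanishing
proportion of the deaths can bring the asymptotic index of dispersion of the
death count to its least possible value, $1/2$, if and only if the total jump
rate is asymptotically constant in mean. In particular, the BRAVO constant
$2/3$ of the balanced M/M/1/$K$ queue can be lowered to $1/2$ with
asymptotically no loss of output.
\end{abstract}

\section{Introduction}

The output of a finite Markovian queue can be more regular than its Poisson
input. The effect is pronounced when the arrival rate matches the service
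capacity, where it is known as BRAVO (Balancing Reduces Asymptotic Variance of
Outputs). To study it in queues with reneging, Daley, Nazarathy and Wang
\cite{DNW} considered counts in which each birth or death is retained with a
state-dependent probability. There the thinning is dictated by the model. Here
we regard it as free to be chosen, and ask how regular the count can be made.

Let $Q$ be an irreducible birth--death (BD) process on $\JJ=\{0,\ldots,J\}$.
Given its path, retain each birth from state $k$ with probability $q_k^+$ and
each death from state $k$ with probability $q_k^-$, independently. Let $N_q$
count the retained events. The main result of \cite{DNW} is a formula for
\begin{equation}\label{eq:index}
 \DD=\lim_{t\to\infty}\frac{\var N_q(0,t]}{\E N_q(0,t]}.
\end{equation}

Our first result, Theorem~\ref{thm:floor}, says that in the stationary case no
choice of $J$, of the rates or of the thinning does better than the output of
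the balanced M/M/1/1 queue. That output is the Erlang-2 renewal process $M$.
When the two processes have the same rate,
\[
 \E\,\phi\big(N_q(0,t]\big)\ \ge\ \E\,\phi\big(M(0,t]\big)
 \qquad\text{for every $t>0$ and every convex $\phi$.}
\]
There is a matching bound for sums of any number of consecutive intervals.
Reversibility is the only special property of $Q$ that is used.

The closest earlier work known to us is in stochastic thermodynamics.
Pietzonka and Coghi \cite{PC} bound the precision of transition counts, with
retention probabilities $0$ or $1$, in terms of entropy production. For
reversible chains their results give the lower bound $1/2$ both for $\DD$ and
for the squared coefficient of variation of a single interval, and they note
that a two-state chain attains it. So the constant $1/2$ is not new. They also
bound long-time large deviation rates, as Garrahan \cite{Garrahan} did in terms
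of the mean jump rate. In the reversible case, Theorem~\ref{thm:floor} goes
from these second-moment and long-time bounds to a sharp comparison of whole
distributions at every finite time.

A second line of work begins with Aldous and Shepp \cite{AS}, who showed that
the Erlang law has the least coefficient of variation among phase-type laws of
a given order. O'Cinneide \cite{OC} strengthened this to convex order. Applied
to the sum of $n$ intervals of $N_q$, his theorem gives an Erlang bound with
$n(J+1)$ phases, which degenerates as $J$ grows. Theorem~\ref{thm:floor} gives
$2n$ phases for every $J$.

Large queues typically stay some way above the bound. Nazarathy and Weiss
\cite{NW} found that $\DD\to2/3$ for the output of the balanced M/M/1/$K$
queue, and values near $0.6$ occur for many-server queues \cite{DLN}. See
\cite{Bruderer} for higher cumulants. Retaining each departure with a fixed
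probability $p$ does not help, since it turns $\DD$ into $1-p+p\DD$. Our second
result, Theorem~\ref{thm:thin}, shows that state-dependent thinning behaves
differently. Among BD processes with non-increasing birth rates and
non-decreasing death rates, it characterizes the sequences for which $\DD$ can
be brought to $1/2$ by discarding a vanishing proportion of the deaths. These
include all balanced M/M/$s$/$K$ queues with $K\to\infty$. The proof rests on
the formula of \cite{DNW}.

Section~\ref{sec:main} states the two theorems and some consequences.
Section~\ref{sec:proof} contains the proofs, beginning with a lemma on batch
Markovian arrival processes. Section~\ref{sec:ex} treats queueing examples.

\section{Setup and Main Results}\label{sec:main}

We follow the notation of \cite{DNW}. The birth and death rates $\lambda_k$ and
$\mu_k$ are positive, except that $\lambda_J=\mu_0=0$. The stationary
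distribution is $\bpi=(\pi_k)$, and $P_k=\pi_0+\cdots+\pi_k$. For $0\le k<J$
put
\[
 c_k=\pi_k\lambda_k=\pi_{k+1}\mu_{k+1},\qquad s_k=q_k^++q_{k+1}^-,
\]
and let both be zero for $k=-1$ and $k=J$. The rates of all jumps and of
retained jumps are
\[
 \lb_\star=2\sum_k c_k,\qquad \lb=\sum_k c_ks_k .
\]
We always assume $\lb>0$.

For the first theorem, $Q$ may be any irreducible Markov chain on a finite set
whose rates $\gamma_{ij}$ satisfy $\pi_i\gamma_{ij}=\pi_j\gamma_{ji}$. Each
jump $i\to j$ is then retained independently with probability $q_{ij}$, and
$\lb=\sum_{i\ne j}\pi_i\gamma_{ij}q_{ij}$. The BD case has
$q_{k,k\pm1}=q_k^\pm$.

Write $X\cx Y$ if $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi$. For
non-negative r.v.s with the same finite mean, this is equivalent to
$\E(X-t)^+\le\E(Y-t)^+$ for all $t\ge0$. If they are also integer valued, it is
equivalent to $\E(n-X)^+\le\E(n-Y)^+$ for all integers $n\ge1$; see
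\cite[Section~3.A]{SS}.

Let $\Pi$ be a Poisson process of rate $2\lb$. Let $M$ count every second point
of $\Pi$, with a fair coin deciding between the odd and the even points. This
is the stationary Erlang-2 renewal process of rate $\lb$. Finally, let $T_n$ be
the time from a typical point of the stationary process $N_q$ to the $n$th
point after it, that is, the $n$th positive point under the Palm distribution.

\begin{theorem}\label{thm:floor}
Let $Q$ be a stationary, irreducible and reversible Markov chain on a finite
set, for instance a BD process, with any retention probabilities such that
$\lb>0$.
\begin{enumerate}
\item[(a)] For every $t>0$, \ $M(0,t]\cx N_q(0,t]$.
\item[(b)] For every $n\ge1$, $T_n$ dominates in convex order the Erlang law
with $2n$ phases and mean $n/\lb$.
\item[(c)] The following are equivalent:
\begin{enumerate}
\item[(i)] $\var N_q(0,t]=\var M(0,t]$ for some $t>0$;
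\item[(ii)] the states split into two classes $A$ and $B$ such that the
retained jumps are exactly those from $A$ to $B$, and from every state the
total rate into the other class is $2\lb$;
\item[(iii)] the point processes $N_q$ and $M$ have the same law.
\end{enumerate}
\end{enumerate}
\end{theorem}

Reversibility cannot be dropped. A chain that moves round a three-cycle at
constant rate, with one of its three jumps counted, produces an Erlang-3
renewal process.

For the second theorem $Q$ is a BD process and $N_q$ is \emph{pure
death-counting}, meaning that $q_k^+\equiv0$. The proportion of deaths
discarded is then $\varepsilon=1-2\lb/\lb_\star$. Call $Q$ \emph{monotone} if
$\lambda_k$ is non-increasing and $\mu_k$ is non-decreasing in $k$. Define
\begin{equation}\label{eq:v}
 v=\frac1{\lb_\star}\sum_{k=0}^J\pi_k\,\big|\lambda_k+\mu_k-\lb_\star\big|,
\end{equation}
the relative mean absolute deviation of the total jump rate. It does not depend
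on the thinning.

\begin{theorem}\label{thm:thin}
Let $Q$ be an irreducible finite BD process.
\begin{enumerate}
\item[(a)] Every pure death-counting process satisfies
$v\le2\varepsilon+\sqrt{2\DD-1}$.
\item[(b)] If $Q$ is monotone and $0<\eta\le1$, there is a pure death-counting
process with
\begin{equation}\label{eq:thin}
 \varepsilon=\frac{\eta}{1+\eta},\qquad
 \min_{1\le k\le J}q_k^-\ge\frac{1-\eta}{1+\eta},\qquad
 \DD\le\frac12+\frac\eta2+\frac{v}{2\eta}.
\end{equation}
\end{enumerate}
Hence a sequence of monotone finite BD processes admits pure death-counting
processes with $\varepsilon\to0$ and $\DD\to1/2$ if and only if $v\to0$.
\end{theorem}

The proof also shows that for monotone $Q$,
\begin{equation}\label{eq:vbound}
 v\le\frac{2\max_k c_k}{\sum_k c_k}.
\end{equation}
So $v\to0$ whenever the largest share of the deaths contributed by a single
state tends to zero. For $0<v\le1$, the choice $\eta=\sqrt v$ gives
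$\DD\le\frac12+\sqrt v$. Example~\ref{ex:mm1k} shows that the order $\sqrt v$
cannot be improved in general when all retention probabilities tend to one.

\subsection*{The Infinite State Space Case}

The bound of Theorem~\ref{thm:floor} does not involve $J$, so it passes to the
limit.

\begin{corollary}
Parts (a) and (b) of Theorem~\ref{thm:floor} hold for every stationary,
irreducible, non-explosive BD process on $\{0,1,\ldots\}$ with $0<\lb<\infty$.
\end{corollary}

\begin{proof}
The process truncated at $J$ has stationary distribution $\pi_k/P_J$. Its
stationary version can be coupled with $Q$ so that the paths and the retained
events agree on $[0,t]$ unless $\max_{u\le t}Q(u)>J$. The probability of this
exception tends to zero as $J\to\infty$, and the thinned rate
$P_J^{-1}\sum_{k<J}c_ks_k$ tends to $\lb$. Since $(n-x)^+$ is bounded for
$x\ge0$, the inequalities for these test functions pass to the limit. This
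gives (a). Part (b) follows from \eqref{eq:palm} below, as in the finite case.
\end{proof}

\subsection*{Special Cases}

\begin{corollary}\label{cor:special}
Under the assumptions of Theorem~\ref{thm:floor}, for all $t>0$ and $p\ge1$,
\begin{gather}
 \var N_q(0,t]\ \ge\ \frac{\lb t}{2}+\frac{1-\e^{-4\lb t}}{8},\label{eq:var}\\
 \Prob\{N_q(0,t]=0\}\ \ge\ (1+\lb t)\,\e^{-2\lb t},\qquad
 \E\,T_1^{\,p}\ \ge\ \frac{\Gamma(p+2)}{(2\lb)^p}.\label{eq:void}
\end{gather}
For a pure death-counting process of a finite BD process, \eqref{eq:var} is
strict for every $t>0$ unless $J=1$, $\lambda_0=\mu_1$ and $q_1^-=1$.
\end{corollary}

\begin{proof}
Use $\phi(x)=x^2$ and $\phi(x)=(1-x)^+$ in part (a), and $\phi(x)=x^p$ in
part (b). Conditioning on $\Pi$ gives
$\var M(0,t]=\frac14\var\Pi(0,t]+\frac14\Prob\{\Pi(0,t]\text{ is odd}\}$,
which is the right-hand side of \eqref{eq:var}.

If equality holds in \eqref{eq:var} and no birth is retained, then in
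condition (ii) we never have $k\in A$ and $k+1\in B$. So $B$ is an initial
segment of $\JJ$. Every state has a neighbour in the other class, so $B=\{0\}$
and $A=\{1\}$. Condition (ii) then says that $q_1^-=1$ and $\lambda_0=\mu_1$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proof}

The first three subsections prove Theorem~\ref{thm:floor}. We add to $N_q$ a
time-reversed copy of itself, show that the sum dominates a Poisson count, and
then use the symmetry between the two copies. Passing from the deaths to all
jumps and back was used for the asymptotic variance in \cite{NW}. The last
three subsections prove Theorem~\ref{thm:thin}.

\subsection*{A Poisson Lower Bound}

Let $\bD_0+\bD_1+\bD_2$ be the generator of a stationary irreducible chain $Q$
on a finite set, with stationary row vector $\bpi$. Assume that $\bD_1$,
$\bD_2$ and the off-diagonal part of $\bD_0$ are non-negative. Let a counter
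$W$ increase by $w$ at each transition governed by $\bD_w$; for $w=1,2$ such a
transition may leave the state unchanged. For $w=1,2$ put $\ba_w=\bD_w\bone$,
and write $\bpi\circ\ba_w$ for the row vector of element-wise products. The
rate of $W$ is $\nu=\bpi(\ba_1+2\ba_2)$.

The proof of the next lemma conditions on exponential clocks and applies
Jensen's inequality, in the spirit of Rolski's work on Cox input to queues
\cite{Rolski}. To allow for batches we attach a clock to each value of the
counter, including the values that it skips.

\begin{lemma}\label{lem:poisson}
Suppose that
\begin{equation}\label{eq:bal}
 \bpi\bD_w=\bpi\circ\ba_w\qquad(w=1,2).
\end{equation}
Then $W(0,t]$ dominates a Poisson r.v.\ of mean $\nu t$ in convex order.
\end{lemma}

\begin{proof}
The means agree, so we fix $n\ge1$ and compare expectations of $(n-x)^+$. We
may assume that $\ba=(a_i):=\ba_1+\ba_2$ has positive entries. Indeed, moving
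$\delta\mathbf I$ from $\bD_0$ to $\bD_1$ preserves \eqref{eq:bal} and adds to
$W$ an independent Poisson process of rate $\delta$, and we can then let
$\delta\downarrow0$.

\emph{Step 1: a passage time.} Consider the chain on pairs (level, state) in
which the state moves as $Q$ and the level has the increments of $W$. Let
$\mathbf L$ be its sub-generator on the levels $1,\ldots,n$. This matrix has
the block $\bD_w$ in position $(l,l+w)$. With
$\mathbf p=(\bpi,\ldots,\bpi)$,
\[
 \mathbf p\,\e^{t\mathbf L}\bone=\sum_{l=1}^n\Prob\{l+W(0,t]\le n\}
 =\E\big(n-W(0,t]\big)^+ .
\]
By stationarity and \eqref{eq:bal}, $-\mathbf p\mathbf L$ consists of the first
$n$ blocks of $\nu\boldsymbol\alpha$, where
\[
 \boldsymbol\alpha=\nu^{-1}\big(\bpi\circ\ba,\ \bpi\circ\ba_2,\ \mathbf 0,\
 \mathbf 0,\ldots\big)
\]
is a probability vector on the levels $1,2,\ldots$\,. Start the chain from
$\boldsymbol\alpha$ and let $S_n$ be the first time that the level exceeds $n$.
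Then $\mathbf p\,\e^{t\mathbf L}\bone$ has derivative $-\nu\Prob\{S_n>t\}$ and
vanishes at infinity, so
\begin{equation}\label{eq:dual}
 \E\big(n-W(0,t]\big)^+=\nu\,\E(S_n-t)^+ .
\end{equation}

\emph{Step 2: a time change.} Divide all rates out of state $j$ by $a_j$.
Changes of level then occur at rate one in every state. Within a level the
state moves with the generator
$\mathbf H=\operatorname{diag}(\ba)^{-1}\bD_0+\mathbf I$, and
\begin{equation}\label{eq:inv}
 (\bpi\circ\ba)\mathbf H=\bpi\bD_0+\bpi\circ\ba=\mathbf 0 .
\end{equation}
Each level is visited at most once, so the original chain can be built as
follows. Take unit exponential r.v.s $E_1,E_2,\ldots$, independent of each
other and of all other randomness used. If level $l$ is entered, run an
$\mathbf H$-chain $Y^l$ from the entrance state for a time $E_l$. The real time
spent at the level is
\[
 \sigma_l=\int_0^{E_l}\frac{{\rm d}u}{a_{Y^l(u)}} .
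\]
Then move from $j=Y^l(E_l)$ to state $k$ at level $l+w$ with probability
$(\bD_w)_{jk}/a_j$, $w=1,2$. Put $\sigma_l=0$ if level $l$ is skipped, so that
$S_n=\sigma_1+\cdots+\sigma_n$.

\emph{Step 3: conditioning on the clocks.} Let $\mathcal E$ be the
$\sigma$-field generated by all the $E_l$. We claim that
\begin{equation}\label{eq:entr}
 \Prob\{\text{level $l$ is entered, in state $i$}\mid\mathcal E\}
 =\pi_ia_i/\nu\qquad(l\ge1).
\end{equation}
For $l=1$ this is the definition of $\boldsymbol\alpha$. Suppose it holds up to
$l$. Given the entrance state, $Y^l$ is independent of $\mathcal E$, so
\eqref{eq:inv} gives, for all $u\ge0$,
\begin{equation}\label{eq:stay}
 \Prob\{\text{level $l$ is entered},\ Y^l(u)=j\mid\mathcal E\}=\pi_ja_j/\nu .
\end{equation}
Take $u=E_l$. Conditionally on $\mathcal E$, level $l$ passes to level $l+w$
the measure $\bpi\bD_w/\nu=\bpi\circ\ba_w/\nu$. Thus level $l+1$ receives
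$\bpi\circ\ba_1/\nu$ from level $l$. It receives $\bpi\circ\ba_2/\nu$ from
level $l-1$, or from $\boldsymbol\alpha$ when $l=1$. This proves
\eqref{eq:entr} by induction.

By \eqref{eq:stay}, $\E[\sigma_l\mid\mathcal E]=E_l\sum_j\pi_j/\nu=E_l/\nu$.
Jensen's inequality now gives
\[
 \nu\,\E(S_n-t)^+\ \ge\ \nu\,\E\Big(\frac{E_1+\cdots+E_n}{\nu}-t\Big)^+ .
\]
By \eqref{eq:dual} the left-hand side is $\E(n-W(0,t])^+$. By \eqref{eq:dual}
for a one-state chain, the right-hand side is the same quantity for a Poisson
process of rate $\nu$.
\end{proof}

\subsection*{A Reversed Copy of the Count}

Let $Q$ be as in Theorem~\ref{thm:floor}. Give each jump $i\to j$ two
independent Bernoulli marks $(\xi,\xi')$, with success probabilities $q_{ij}$
and $q_{ji}$. Fix $t$, and let $N$ and $N'$ be the sums of the first and of the
second marks over $(0,t]$. Then $N$ is a version of $N_q(0,t]$. Reversing time
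on $[0,t]$ preserves the law of the path and turns each jump $i\to j$ into a
jump $j\to i$. Reversing time and swapping the two marks therefore preserves
the law of the marked path. In particular $N$ and $N'$ have the same law.

The sum $W=N+N'$ is a counter of the type considered above, with
\[
 (\bD_1)_{ij}=\gamma_{ij}\big[q_{ij}(1-q_{ji})+q_{ji}(1-q_{ij})\big],\qquad
 (\bD_2)_{ij}=\gamma_{ij}q_{ij}q_{ji}\qquad(i\ne j),
\]
zero diagonals in these two matrices, and $\nu=2\lb$. For $w=0,1,2$ the array
$\pi_i(\bD_w)_{ij}$ is symmetric. Hence \eqref{eq:bal} holds, and
$\Pi(0,t]\cx W$ by Lemma~\ref{lem:poisson}.

For convex $\phi$ and integer $x\ge0$ define
$\psi(x)=\frac12\big[\phi(\lfloor x/2\rfloor)+\phi(\lceil x/2\rceil)\big]$.
The increments
\[
 \psi(x+1)-\psi(x)=\tfrac12\big[\phi(\lfloor x/2\rfloor+1)
 -\phi(\lfloor x/2\rfloor)\big]
\]
are non-decreasing, so $\psi$ is convex. Among integer pairs $(y,y')$ with a
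given sum, $\phi(y)+\phi(y')$ is least when $|y-y'|\le1$. Therefore
\begin{equation}\label{eq:chain}
 \E\phi(N)=\tfrac12\E\big[\phi(N)+\phi(N')\big]\ \ge\ \E\psi(W)\ \ge\
 \E\psi\big(\Pi(0,t]\big)=\E\phi\big(M(0,t]\big).
\end{equation}
This proves part (a).

The Palm--Khinchin equations \cite[Section~3.4]{DVJ} state that
\[
 \Prob\{N_q(0,t]\le k\}=\lb\int_t^\infty\Prob^0\{N_q(0,u]=k\}\,{\rm d}u,
\]
where $\Prob^0$ is the Palm distribution. Summing over $k<n$ gives
\begin{equation}\label{eq:palm}
 \E\big(n-N_q(0,t]\big)^+=\lb\,\E(T_n-t)^+\qquad(t\ge0).
\end{equation}
In particular $\E T_n=n/\lb$. The same identity holds for $M$, for which $T_n$
is Erlang with $2n$ phases. So (b) follows from (a).

\subsection*{The Case of Equality}

Under (ii), the class of $Q$ is a stationary two-state Markov chain with both
rates equal to $2\lb$, which gives (iii). Clearly (iii) implies (i). It remains
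to deduce (ii) from (i).

For a non-negative integer r.v., $\E X(X-1)=2\sum_{n\ge1}\E(X-n)^+$. By (a)
these series for $N$ and $M(0,t]$ are ordered term by term. By (i) all the
terms agree, so $N$ and $M(0,t]$ have the same law. Also \eqref{eq:chain} holds
with equality for $\phi(x)=x^2$, which forces
\begin{equation}\label{eq:close}
 |N-N'|\le1\quad\text{a.s.}
\end{equation}
Thus $W\le2N+1$. Since $2M(0,t]\le\Pi(0,t]+1$, we obtain
\begin{equation}\label{eq:pgf}
 \E z^W\le z^2\e^{\nu t(z-1)}\qquad(z\ge1).
\end{equation}

The matrix $\bD(z)=\bD_0+z\bD_1+z^2\bD_2$ is self-adjoint for the inner product
$\langle\mathbf x,\mathbf y\rangle=\sum_i\pi_ix_iy_i$. By the Perron--Frobenius
theorem its largest eigenvalue $\kappa(z)$ has a non-negative unit eigenvector
$\mathbf h$, and
$\langle\bone,\mathbf h\rangle^2\ge\sum_i\pi_i^2h_i^2\ge\min_i\pi_i$. Hence
\[
 \E z^W=\langle\bone,\e^{t\bD(z)}\bone\rangle\ \ge\ \e^{t\kappa(z)}\min_i\pi_i .
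\]
Comparing with \eqref{eq:pgf}, every unit vector $\mathbf x$ satisfies
$\langle\mathbf x,\bD(z)\mathbf x\rangle\le\nu z+O(\log z)$ as $z\to\infty$.
Taking $\mathbf x=\bone$ shows that $\bD_2=0$, so that
$\langle\bone,\bD_1\bone\rangle=\nu$. General $\mathbf x$ then gives
$\langle\mathbf x,\bD_1\mathbf x\rangle\le\nu$. So $\bone$ maximizes the
Rayleigh quotient of $\bD_1$, and
\begin{equation}\label{eq:const}
 \bD_1\bone=\nu\bone .
\end{equation}

Call a jump \emph{forward}, \emph{backward} or \emph{blank} if its marks are
$(1,0)$, $(0,1)$ or $(0,0)$, and consider only marked jumps of positive rate.
The reverse of a forward jump is a backward jump and conversely, and the
reverse of a blank jump is blank. Any finite path of marked jumps has positive
probability of being the whole path on $(0,t]$. So by \eqref{eq:close} no path
has two backward jumps and no forward jump.

Let $A$ be the set of states with a forward exit and $B$ the set of states with
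a backward exit. By \eqref{eq:const} they cover the state space. Every state of
$A$ can be entered by a backward jump, and every state of $B$ can be left by
one. Hence $A$ and $B$ are disjoint and no blank jump joins them. Forward jumps
go from $A$ to $B$ and backward jumps go from $B$ to $A$. The retained jumps
are thus exactly those from $A$ to $B$, and \eqref{eq:const} gives the rates in
(ii). This proves Theorem~\ref{thm:floor}. \qed

\subsection*{The Index as a Sum of Non-negative Terms}

From now on $Q$ is a finite BD process. Theorem~1 of \cite{DNW} states that
\[
 \DD=1+2\sum_{k=0}^{J-1}(P_k-\Lambda_k)
 \Big(\frac{\lb(P_k-\Lambda_k)}{c_k}+q_k^+-q_{k+1}^-\Big),\qquad
 \lb\Lambda_k=\sum_{i<k}c_is_i+c_kq_k^+ .
\]
Put $d_k=q_k^+-q_{k+1}^-$ and
\begin{equation}\label{eq:g}
 g_k=\lb(P_k-\Lambda_k)+\tfrac12c_kd_k
 =\lb P_k-\sum_{i<k}c_is_i-\tfrac12c_ks_k .
\end{equation}
The $k$th summand equals $(g_k^2/c_k-c_kd_k^2/4)/\lb$. Since
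$\sum_kc_ks_k=\lb$,
\begin{equation}\label{eq:squares}
 \DD=\frac12+\frac1{2\lb}\sum_{k=0}^{J-1}c_k(s_k-d_k^2)
 +\frac2{\lb}\sum_{k=0}^{J-1}\frac{g_k^2}{c_k}.
\end{equation}
All terms are non-negative, because
$s_k-d_k^2=q_k^+(1-q_k^+)+q_{k+1}^-(1-q_{k+1}^-)+2q_k^+q_{k+1}^-$. With
$g_{-1}=g_J=0$ we also have
\begin{equation}\label{eq:dg}
 g_k-g_{k-1}=\lb\pi_k-\tfrac12(c_{k-1}s_{k-1}+c_ks_k)\qquad(0\le k\le J).
\end{equation}

For the rest of this section $N_q$ is pure death-counting, and the unit of time
is chosen so that $\sum_kc_k=1$. Then $\lb_\star=2$, $\lb=1-\varepsilon$,
$s_k=q_{k+1}^-$ and $s_k-d_k^2=s_k(1-s_k)$. Put $t_k=\sum_{i<k}c_i$, and let
\[
 f_k=P_k-t_k-\tfrac12c_k\quad(0\le k<J),\qquad f_{-1}=f_J=0,
\]
be the values of $g_k$ when every death is retained. By \eqref{eq:dg} and
\eqref{eq:v},
\begin{equation}\label{eq:tv}
 \sum_{k=0}^J|f_k-f_{k-1}|=v .
\end{equation}

By \eqref{eq:dg}, the $k$th increments of $f$ and $g$ differ by
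$\varepsilon\pi_k-\frac12[c_{k-1}(1-s_{k-1})+c_k(1-s_k)]$. The absolute values
of these differences sum to at most $2\varepsilon$. The Cauchy--Schwarz
inequality and \eqref{eq:squares} now give
\[
 v\le2\varepsilon+2\sum_k|g_k|
 \le2\varepsilon+2\Big(\sum_{k=0}^{J-1}\frac{g_k^2}{c_k}\Big)^{1/2}
 \le2\varepsilon+\sqrt{2\DD-1}.
\]
This is part (a) of Theorem~\ref{thm:thin}.

\subsection*{A Slowly Varying Approximation}

A light thinning changes $g$ only slowly with $k$, so we approximate $f$ by a
slowly varying sequence. We use the classical Lipschitz envelope.

\begin{lemma}\label{lem:lip}
For each $\eta>0$ there are numbers $u_0,\ldots,u_J$ with $u_0=u_J=0$, and a
set $\mathcal B\subset\{0,\ldots,J-1\}$ with
$\sum_{k\in\mathcal B}c_k\le v/\eta$, such that for $0\le k<J$,
\[
 |u_{k+1}-u_k|\le\eta c_k,\qquad
 \Big|f_k-\frac{u_k+u_{k+1}}2\Big|\le
 \begin{cases}|f_k|,&k\in\mathcal B,\\ \eta c_k/2,&k\notin\mathcal B.\end{cases}
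\]
\end{lemma}

\begin{proof}
We use only \eqref{eq:tv} and $f_{-1}=f_J=0$. Suppose first that $f\ge0$. Let
$I_k=[t_k,t_{k+1}]$ for $0\le k<J$, $I_{-1}=(-\infty,0]$ and $I_J=[1,\infty)$.
Define
\[
 u(x)=\min_{-1\le k\le J}\big\{f_k+\eta\operatorname{dist}(x,I_k)\big\},
 \qquad u_k=u(t_k).
\]
This function is piecewise linear and $\eta$-Lipschitz, and $0\le u\le f_k$ on
$I_k$. Let $\mathcal B$ be the set of $k$ such that $u<f_k$ throughout $I_k$.
For any other $k$ we have $u(x)=f_k$ at some $x\in I_k$, and so
$|f_k-u_k|+|f_k-u_{k+1}|\le\eta c_k$. This proves the displayed bounds.

If $k\in\mathcal B$, then on $I_k$ the function $u$ is a minimum of affine
functions of slope $\pm\eta$. Hence $\eta\sum_{k\in\mathcal B}c_k\le\int|u'|$,
and it suffices to show that $\int|u'|\le v$. For $y>0$, the set $\{u\le y\}$
is the union, over those $k$ with $f_k\le y$, of the closed
$(y-f_k)/\eta$-neighbourhoods of $I_k$. In a maximal run of consecutive
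intervals with $f_k>y$, these neighbourhoods cover only an initial and a final
segment. So $\{u>y\}$ has at most as many components as there are such runs.
Integrated over $y>0$, twice the number of components gives $\int|u'|$ and
twice the number of runs gives $v$.

For general $f$, apply this construction to its positive and negative parts,
whose total variations add up to $v$. Subtract the two functions obtained and
take the union of the two exceptional sets. On each $I_k$ at least one of the
two functions vanishes identically, so all the bounds are preserved.
\end{proof}

\subsection*{Assembling the Thinning}

Let $Q$ be monotone and consider
\[
 b_k=\sum_{i\le k}\pi_i(1-\mu_i)=P_k-t_k,\qquad
 b_k'=\sum_{i\le k}\pi_i(\lambda_i-1)=t_k+c_k-P_k .
\]
Both sequences vanish at $k=-1$ and $k=J$. By monotonicity each first rises and
then falls, so both are non-negative. (These signs also underlie the bound
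$\DD<1$ in \cite{NW}.) Since $b_k+b_k'=c_k$ and $f_k=\frac12(b_k-b_k')$,
\begin{equation}\label{eq:fbound}
 |f_k|\le c_k/2 .
\end{equation}
Each of $b$ and $b'$ has total variation at most $2\max_kc_k$, which together
with \eqref{eq:tv} proves \eqref{eq:vbound}.

Take $u_k$ from Lemma~\ref{lem:lip}, put $m=1/(1+\eta)$, and define
\[
 q_{k+1}^-=s_k=m\Big(1+\frac{u_{k+1}-u_k}{c_k}\Big)\qquad(0\le k<J).
\]
These numbers lie in $[m(1-\eta),1]$. Also
$\sum_{i<k}c_is_i=m(t_k+u_k)$, so $\lb=m$. This gives the first two claims in
\eqref{eq:thin}. By \eqref{eq:g},
\[
 g_k=m\Big(f_k-\frac{u_k+u_{k+1}}2\Big).
\]
Lemma~\ref{lem:lip} and \eqref{eq:fbound} therefore yield
\[
 \frac2{\lb}\sum_{k=0}^{J-1}\frac{g_k^2}{c_k}
 \le2m\Big(\frac{\eta^2}4+\frac14\sum_{k\in\mathcal B}c_k\Big)
 \le\frac{m\eta^2}2+\frac v{2\eta}.
\]
By concavity $\sum_kc_ks_k(1-s_k)\le m(1-m)$, so the middle term of
\eqref{eq:squares} is at most $(1-m)/2=m\eta/2$. Since $m(\eta+\eta^2)=\eta$,
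part (b) follows.

In the final assertion of the theorem, necessity follows from (a). Sufficiency
follows from (b) on choosing $\eta\to0$ with $v/\eta\to0$. This proves
Theorem~\ref{thm:thin}. \qed

\section{Examples and Illustrations}\label{sec:ex}

We first apply Theorem~\ref{thm:thin} to the queues in which BRAVO was
observed. We then look at models in which $\DD$ is exactly $1/2$.

\subsection*{Thinning the Output of a Balanced Queue}

\begin{example}\label{ex:mm1k}
\textbf{The balanced M/M/1/$K$ queue.}
Here $J=K$ and all the positive rates are equal. Then $\pi_k=1/(K+1)$,
$c_k=1/K$ in our unit of time, and $v=2(K-1)/(K(K+1))$. Write $q_k=q_k^-$, with
$q_0=q_{K+1}=0$. Put $y_k=Kg_k$ and $\ell=(1+K\varepsilon)/(K+1)$. Equations
\eqref{eq:squares} and \eqref{eq:dg} become
\begin{equation}\label{eq:mm1k}
 \DD-\frac12=\frac{\frac12\sum_kq_k(1-q_k)+2\sum_ky_k^2}{K(1-\varepsilon)},
 \qquad y_k-y_{k-1}=1-\ell-\frac{q_k+q_{k+1}}2 .
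\end{equation}

Take an odd integer $n=2h+1$ with $3\le n\le K+1$. Discard departures from the
states $h<k\le K-h$ with probability $1/n$, and keep all others. Then
$\ell=1/n$. We have $y_{j-1}=-y_{K-j}=\frac12-j/n$ for $1\le j\le h$, and all
other $y_k$ vanish. Thus $\sum_ky_k^2=(n-1)(n-2)/(12n)$, and
\begin{equation}\label{eq:exact}
 \DD=\frac12+\frac1{2n}+\frac{n-5}{6(K+1)} .
\end{equation}
When $n=K+1$ nothing is discarded, and \eqref{eq:exact} is the BRAVO value
$\frac23-\frac1{3(K+1)}$. Taking $n\sim\sqrt{3K}$ instead gives
\begin{equation}\label{eq:rate}
 \DD=\frac12+\frac{1+o(1)}{\sqrt{3K}} .
\end{equation}
For $K=99$ and $n=17$, discarding $4.9\%$ of the output lowers $\DD$ from
$0.663$ to $0.549$.

The constant in \eqref{eq:rate} is optimal among pure death-counting processes
with $q_{\min}:=\min_{1\le k\le K}q_k\to1$. Indeed, for any retention
probabilities the first and last increments of $y$ are at least $\frac12-\ell$,
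and the others are at least $-\ell$. So both $y_{j-1}$ and $-y_{K-j}$ are at
least $\frac12-j\ell$ for $1\le j\le K$, and $\frac12-j\ell<0$ for larger $j$.
Counting the positive and the negative $y_k$ separately, for $\ell\le\frac12$,
\[
 \sum_ky_k^2\ \ge\ 2\sum_{j\ge1}\Big[\big(\tfrac12-j\ell\big)^+\Big]^2
 \ \ge\ 2\int_1^{1/(2\ell)}\big(\tfrac12-x\ell\big)^2{\rm d}x
 =\frac{(1-2\ell)^3}{12\ell}.
\]
Hence \eqref{eq:mm1k} gives
\[
 \DD-\frac12\ \ge\ \frac{\varepsilon\,q_{\min}}2
 +\frac{(1-2\ell)^3}{6(1+K\varepsilon)} .
\]
If $K\to\infty$ and $q_{\min}\to1$, then $\ell\to0$. The claim follows because
$\frac\varepsilon2+\frac1{6(1+K\varepsilon)}\ge\frac1{\sqrt{3K}}-\frac1{2K}$,
by the inequality of arithmetic and geometric means.
\end{example}

\begin{example}
\textbf{Balanced M/M/$s$/$K$ queues.}
Let $1\le s\le K=J$, $\mu_k=\mu\min(k,s)$, and $\lambda_k=s\mu$ for $k<K$. This
process is monotone. The $c_k$ take their maximum value for $s-1\le k<K$, and
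for $0\le j<s$ we have $c_{s-1-j}/c_{s-1}=p_j$, where
$p_j=\prod_{i=1}^j(1-i/s)^+$. Since $p_{i+j}\le p_ip_j$ and
$(j+1)p_j=s(p_j-p_{j+1})$,
\[
 \Big(\sum_{j\ge0}p_j\Big)^2\ \ge\ \sum_{j\ge0}(j+1)p_j=s .
\]
So $\sum_kc_k/\max_kc_k\ge K-s+\sqrt s\ge\sqrt K$, and $v\le2K^{-1/2}$ by
\eqref{eq:vbound}. Theorem~\ref{thm:thin} with $\eta=K^{-1/4}$ gives a thinning
with
\[
 \varepsilon\le K^{-1/4},\qquad \DD\le\tfrac12+\tfrac32K^{-1/4},
\]
uniformly in $s$. The single-server queue, the many-server queue and the Erlang
loss system have different BRAVO constants, but a vanishing thinning takes each
of them to $1/2$.
\end{example}

\subsection*{Counts with Index Exactly One Half}

By \eqref{eq:squares} and \eqref{eq:dg}, a finite BD process has $\DD=1/2$ if
and only if each pair $(q_k^+,q_{k+1}^-)$ is $(0,0)$, $(1,0)$ or $(0,1)$, and
$\lambda_ks_k+\mu_ks_{k-1}$ does not depend on $k$. This is weaker than
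condition (ii) of Theorem~\ref{thm:floor}.

\begin{example}
\textbf{Extremal in the limit but not at any finite time.}
The condition holds for the full death count of the finite population model
$\lambda_k=(J-k)\mu$, $\mu_k=k\mu$. It also holds for the balanced M/M/1/$K$
queue with $K$ odd, if we retain exactly those departures that leave an even
number of customers behind. In both models $\var N_q(0,t]\sim\lb t/2$ as
$t\to\infty$. When there are more than two states, Corollary~\ref{cor:special}
shows that the stationary variance still strictly exceeds that of $M(0,t]$ at
every $t>0$.
\end{example}

\end{document}
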